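\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ve}{\varepsilon}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Long-time optimal control of wealth inequalities:\\
top tax rates and Pareto tails in kinetic models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the optimal control, over long time horizons, of Boltzmann models of
wealth distribution with linear trades that conserve wealth in the mean. The cost is the mean
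$m$-th power of wealth differences plus $\nu$ times the mean square transfer. Transfers may
depend on the outcome of a trade and are balanced over the population. We prove that all
asymptotically optimal policies approach one steady state in time average, and we determine its
top tax rate and its Pareto index. Let $r$ be the uncontrolled index, let $1\le m<2$, and
suppose that the optimal state has unbounded support, as we show it has for unbounded risks or
large $\nu$. If $m<r$, the top rate is zero and the index remains $r$. If $m\ge r$, the top rate
is positive and the index jumps above two, to explicit values independent of $m$ and $\nu$. For
the Gini coefficient in a condensing market there is a finite $\nu_c$ beyond which the optimal
policy leaves exactly the share $1-\nu_c/\nu$ of all wealth to an oligarchy.
\end{abstract}

\noindent{\bf Keywords}: Wealth distribution, kinetic models, optimal control, turnpike property,
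Lorenz curve, Pareto tails, taxation, condensation.

\section{Introduction}

In a market where gains and losses are proportional to the capital at stake, wealth tends to
gather in few hands. A government can oppose this tendency by taxes and transfers, but these have
a cost, and it is not obvious how heavily the largest fortunes should be taxed. Piketty
\cite{Pik} argued that a progressive tax on capital is needed in order to change the shape of the
distribution in the long run. Within a mathematical model this leads to a precise question. Does
the best policy take a positive fraction of very large fortunes, and does it change the Pareto
index?

Kinetic models are well suited to the question. The model of Cordier, Pareschi and Toscani
\cite{CPT} derives Pareto tails from binary trades with saving and risk. Matthes and Toscani
\cite{MT} showed that one convex function decides whether such a market produces slim tails,
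Pareto tails or condensation. Prescribed rules of taxation and redistribution were added in
\cite{BST}.

D\"uring, Pareschi and Toscani \cite{DPT} proposed to derive the rule from an optimal control
problem. Their cost is the mean of $|v-w|^m$ over pairs of agents, plus a quadratic penalization
of the transfers with weight $\nu$. The choices $m=1$ and $m=2$ correspond to the Gini coefficient
and to the variance. Since the problem is computationally prohibitive for many agents, they
replaced it by an optimization over one time step and one pair of agents. For $m=2$ they showed
that the resulting suboptimal feedback raises the Pareto index.

The relation between such feedbacks and mean-field optimal controls is studied in \cite{ACFK}, and
their effect on fat tails in \cite{PTZ}. For Fokker--Planck models of wealth, steady states under
prescribed redistribution kernels are computed in \cite{BMA}, while \cite{Fro} gives necessary
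conditions for a finite horizon problem and optimizes within a linear class of drifts. Linear
feedbacks for systems with fat tails are also optimized in \cite{Che}. As far as we know, the tail
produced by the unrestricted optimal control of a kinetic wealth model has not been determined.

In this paper we determine it for the Boltzmann equation with the cost of \cite{DPT}, in the
limit of long time horizons. As in the problem from which \cite{DPT} starts, the budget is
balanced over the whole population. Unlike there, a transfer may depend on the random outcome of
the trade. We prove that there is a unique optimal steady state, and that every asymptotically
optimal policy stays close to it most of the time (Theorem~\ref{th1}).

The main result (Theorem~\ref{th2}) describes the tax on the rich in this state. Write a trade as
$v^*=pv+qw$, let $\Phi(s)=\E(p^s+q^s)$, and let $r$ be the uncontrolled Pareto index, with $r=1$
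in the case of condensation. For $m=2$ the tax is affine, as one expects from Riccati theory, and
for $m>2$ the tail is slim. For $1\le m<2$ there is a dichotomy, valid whenever the optimal state
has unbounded support, and in particular for unbounded risks or large $\nu$.
\begin{itemize}
\item If $m<r$, the optimal tax rate tends to zero at large wealth, and the Pareto index is not
changed. This covers the Gini coefficient in every market that does not condense.
\item If $m\ge r$, the optimal tax rate tends to $1-1/\Phi(2)$, and the Pareto index becomes the
root $s>2$ of $\Phi(s)=\Phi(2)^s$. Neither number depends on $m$ or on $\nu$.
\end{itemize}
In this range, then, a positive top rate is optimal exactly when the free market condenses or
makes the chosen measure of inequality infinite, and the market alone fixes the rate. When
$m=r=1$ there is also a phase transition: beyond a critical penalization it is optimal to give up
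part of the wealth to an oligarchy (Theorem~\ref{th3}).

The proofs rest on two observations. The stationary problem has an exact convex relaxation in
terms of Lorenz curves, and the optimal tax solves a Poisson equation for the Markov chain that
follows one unit of wealth from owner to owner. Several tools are borrowed. Relaxation in the
convex order comes from weak optimal transport \cite{ACJ}, and the averaging of trajectories from
turnpike theory \cite{Gale}. The Markov chain is a nonlinear version of the size-biased random
walk used for the smoothing transform \cite{DL,Lyo}. The rate $1-1/\Phi(2)$ is the analogue of the
minimum energy stabilizing feedback of linear-quadratic theory, which mirrors unstable poles
\cite{KS}. What has to be decided here is whether a subquadratic cost selects this feedback.

Section~2 introduces the control problem and constructs the optimal steady state. Section~3
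contains the analysis of the tail, and Section~4 treats condensation. In Section~5 the results
are compared with those of the instantaneous control.

\section{Optimal control over long time horizons}

\subsection{A Boltzmann model with control}

An agent with wealth $v$ who trades with an agent with wealth $w$ is left with $pv+qw$.
Throughout the paper the random pair $(p,q)$ has finite moments of all positive orders, and
\be\label{H}
p,q>0,\qquad \E(p+q)=1,\qquad p+q\ \text{is not constant}.
\ee
In the model of \cite{CPT}, $p=(1+\lambda)/2+\eta$ and $q=(1-\lambda)/2$, where $\lambda$ is the
saving propensity and $\eta$ is a centered risk. For a law $f$, let $Qf$ be the law of
$pX_1+qX_2$, where $X_1,X_2\sim f$ and $(p,q)$ are independent. The uncontrolled Boltzmann
equation is $\partial_tf=Qf-f$.

As in \cite{DPT,MT}, the \emph{Pareto index} of $f$ is the supremum of the orders of its finite
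moments, and an infinite index means a slim tail. For $0\le\kappa\le1$ put
\be\label{rk}
\Phi(s)=\E(p^s+q^s),\qquad r(\kappa)=\sup\{s\ge1:\ \kappa^s\Phi(s)\le1\},\qquad r=r(1).
\ee
For $\kappa>0$ the function $\kappa^s\Phi(s)$ is strictly convex. It is therefore smaller than one
for $1<s<r(\kappa)$, and larger than one for $s>r(\kappa)$. The equation $Qf=f$ has a solution
$f_\infty$ on $\R_+$ with unit mean if and only if $r>1$, and its Pareto index is then $r$
\cite{DL,MT}. The case $r=1$ is that of condensation.

At time $t$, an agent who leaves a trade with wealth $Y_t\sim Qf_t$ receives a transfer $u_t$.
A \emph{control} is any choice of the joint law of $(Y_t,u_t)$, measurable in $t$, such that
$\E u_t=0$ and $Y_t+u_t\ge0$. This class contains the binary controls of \cite{DPT}. If $g_t$ is
the law of $Y_t+u_t$, the controlled equation is $\partial_tf_t=g_t-f_t$, that is
\be\label{duh}
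f_t=e^{-t}f_0+\int_0^te^{s-t}g_s\,ds .
\ee
The initial law $f_0$ lives on $\R_+$ and has unit mean. For $m\ge1$ and $\nu>0$, the mean-field
form of the cost of \cite{DPT} is, up to a factor $1/2$,
\be\label{cost}
C_T=\int_0^T\bigl(I(f_t)+\nu\,\E u_t^2\bigr)\,dt,\qquad I(f)=\iint|v-w|^m\,f(dv)f(dw).
\ee

\subsection{The optimal steady state}

Let $x_f$ be the quantile function of $f$, let $L_f(z)=\int_0^zx_f$ be its Lorenz curve, and let
$\theta_f=L_f(1)$ be its mean. We write $\|\cdot\|$ for the norm of $L^2(0,1)$, so that
$W_2(f,g)=\|x_f-x_g\|$ is the Wasserstein distance. The least value of $\E u^2$ that keeps $f$
stationary is $W_2^2(f,Qf)$. This leads to the functional
\be\label{J}
\cJ(f)=\cI(f)+\nu\,W_2^2(f,Qf),\qquad \cI(f)=I(f)+2(1-\theta_f).
\ee
We minimize it over the class $\cA$ of laws on $\R_+$ with $\theta_f=1$ if $m>1$, and with
$0\le\theta_f\le1$ if $m=1$. The missing wealth $1-\theta_f$ represents an oligarchy, namely a
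share held by a vanishing fraction of the agents. For $m=1$, with $X,X'\sim f$ independent,
\be\label{gini}
\cI(f)=2-4\int_0^1L_f(z)\,dz=2-2\,\E\min(X,X').
\ee
For a control we put $\sigma_t=x_{Qf_t}-x_{g_t}$. If the control preserves the ranking of the
agents, $\sigma_t(z)$ is the tax paid at rank $z$. In all cases $\|\sigma_t\|^2\le\E u_t^2$.

\begin{theorem}\label{th1}
Let $m\ge1$ and $\nu>0$.

{\rm(a)} The functional $\cJ$ has a unique minimizer $f_*$ in $\cA$, and its mean $\theta_*$ is
positive. Let $g_*=Qf_*$ and let $\Sigma$ be the support of $g_*$. There is a tax function
$\tau:\Sigma\to\R$ such that both $\tau(y)$ and $\rho(y)=y-\tau(y)$ are nondecreasing and, for
$Y\sim g_*$,
\[
\rho(Y)\sim f_*,\qquad \E\tau(Y)=0,\qquad \E\tau(Y)^2=W_2^2(f_*,g_*).
\]

{\rm(b)} Put $J_*=\cJ(f_*)$. If $f_0$ has a finite moment of order $\max(2,m)$, there is a
control with $C_T\le J_*T+C$ for all $T$.

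{\rm(c)} Let a control on $[0,T]$ be given for each $T$. Then $\liminf_{T\to\infty}C_T/T\ge J_*$.
If $C_T/T\to J_*$, then for every $z<1$, with $\sigma_*=x_{g_*}-x_{f_*}$,
\be\label{turn}
\frac1T\int_0^T\Bigl(|L_{f_t}(z)-L_{f_*}(z)|+\|\sigma_t-\sigma_*\|^2\Bigr)dt\longrightarrow0 .
\ee
\end{theorem}

In particular, under the assumption of (b), the turnpike property \eqref{turn} holds for all
controls that minimize \eqref{cost} up to $o(T)$. In the proofs, constants $C$ may change from
line to line.

\subsection{A convex problem for Lorenz curves}

We recall some facts on laws on $\R$ with finite mean; see \cite[Chapters 3 and 4]{SS}. For
$X\sim f$ we also write $L_X=L_f$. One has
\be\label{lor}
L_X(z)=\min\{\E X\chi:\ 0\le\chi\le1,\ \E\chi=z\}=\sup_{k\in\R}\{zk-\E(k-X)_+\}.
\ee
Hence $L_{X+X'}\ge L_X+L_{X'}$ for any coupling, and $L_f$ is convex under mixtures of laws. We
write $f\succeq f'$ if $L_f\ge L_{f'}$. This is equivalent to $\int\psi\,df\ge\int\psi\,df'$ for
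all nondecreasing concave $\psi$, so mixtures and the map $Q$ preserve $\succeq$.

Let $\cA'$ be defined like $\cA$, but with laws on $\R$. On $\cA'$ the functional $\cI$ is
decreasing for $\succeq$, and strictly so where it is finite. For $m=1$ this is \eqref{gini}. For
$m>1$ the means are equal, so $\succeq$ is the reversed convex order, and $|v-w|^m$ is strictly
convex in each variable.

Finally, let a bar denote the average over a parameter $t$, and let $\bar f$ be the law with
quantile function $\overline{x_{f_t}}$. Then
\be\label{avg}
L_{\bar f}=\overline{L_{f_t}},\qquad L_{Q\bar f}\ge\overline{L_{Qf_t}},\qquad
\cI(\bar f)\le\overline{\cI(f_t)} .
\ee
To see this, realize two independent samples of each $f_t$ as $x_{f_t}(U_1)$ and $x_{f_t}(U_2)$,
with the same uniform variables for all $t$, and use \eqref{lor} and Jensen's inequality.

Call a pair $(f,\sigma)$ \emph{feasible} if $f\in\cA$, $\sigma\in L^2(0,1)$, $\int_0^1\sigma=0$
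and
\be\label{feas}
L_f\le L_{Qf}+V_\sigma\quad\text{on }[0,1],\qquad\text{where } V_\sigma(z)=-\int_0^z\sigma .
\ee
Its cost is $\cI(f)+\nu\|\sigma\|^2$. If $\cJ(f)<\infty$, the pair $(f,x_{Qf}-x_f)$ is feasible
and has cost $\cJ(f)$.

\begin{lemma}\label{comp}
Let $(f_n,\sigma_n)$ have bounded cost and be feasible, except for an additive error $o(1)$ in
\eqref{feas}. Along a subsequence, $f_n$ and $\sigma_n$ converge weakly to a feasible pair
$(f,\sigma)$. Moreover $L_{f_n}\to L_f$ on $[0,1)$, $\cI(f)\le\liminf\cI(f_n)$ and
$\|\sigma\|\le\liminf\|\sigma_n\|$.
\end{lemma}

\begin{proof}
The means and the norms are bounded, so weak limits exist, and $Qf_n\to Qf$ weakly. The quantile
functions of $f_n$ and $Qf_n$ converge almost everywhere, and on $(0,z)$ they are bounded by
$1/(1-z)$. Thus the Lorenz curves converge on $[0,1)$, and \eqref{feas} passes to the limit. If
$m=1$, then $\cI(f_n)\to\cI(f)$ by \eqref{gini}. If $m>1$, the bound
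$\int|v-1|^mdf_n\le I(f_n)$ gives $\theta_f=1$, and $I$ is lower semicontinuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}(a)]
Since $\cJ(\delta_1)=\nu\Var(p+q)$ is finite, Lemma~\ref{comp} gives a feasible pair $(f,\sigma)$
of least cost. By \eqref{avg} and the strict convexity of $\|\cdot\|^2$, any other minimizer has
the form $(f',\sigma)$. The law with Lorenz curve $\max(L_f,L_{f'})$ is also feasible with
$\sigma$, because $Q$ preserves $\succeq$. It has a smaller cost unless $f=f'$. So the minimizer
is unique. Replacing $\sigma$ by its nondecreasing rearrangement keeps the norm and does not
decrease $V_\sigma$. Hence $\sigma$ is nondecreasing.

We claim that \eqref{feas} is an equality. It is one at $0$ and $1$. Suppose that $(a,b)$ is a
maximal interval on which it is strict. Small variations of $V_\sigma$ with compact support in
$(a,b)$ are then feasible, so $\sigma$ is constant on $(a,b)$. Thus $L_{Qf}+V_\sigma$ is convex on
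$[a,b]$, lies above $L_f$, and agrees with it at $a$ and $b$. Substituting it for $L_f$ on $[a,b]$
produces a convex function, which is the Lorenz curve of a law $f'\succeq f$ in $\cA$. The pair
$(f',\sigma)$ is feasible and has a smaller cost, a contradiction.

Therefore $x_{Qf}=x_f+\sigma$, and $f_*=f$ is the unique minimizer of $\cJ$. Both $x_f$ and
$\sigma$ are nondecreasing, so they are nondecreasing $1$-Lipschitz functions of their sum. This
defines $\rho$ and $\tau$ on $\Sigma$. Finally, for $m=1$ and small $\ve>0$,
$\cJ(\delta_\ve)=2-2\ve+\nu\ve^2\Var(p+q)<\cJ(\delta_0)$, so $\theta_*>0$.
\end{proof}

The constraint of nonnegative wealth is not active:
\be\label{debt}
\cJ(f)\ge J_*\qquad\text{for all } f\in\cA'.
\ee
Indeed, let $\cJ(f)<\infty$ and let $\sigma$ be the nondecreasing rearrangement of $x_{Qf}-x_f$.
Then \eqref{feas} holds and $V_\sigma\ge0$. The law $f'\in\cA$ with Lorenz curve $\max(L_f,0)$
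satisfies $L_{Qf'}\ge\max(L_{Qf},0)$. So $(f',\sigma)$ is feasible, with cost at most $\cJ(f)$.

\subsection{The time-dependent problem}

\begin{proof}[Proof of Theorem~\ref{th1}(b)]
Let $\hat f_t=e^{-t}f_0+(1-e^{-t})f_*$. It is the law of
$[(1-\beta)X+\beta]+\beta(X^0-1)$, where $X\sim f_*$, $X^0\sim f_0$ and a Bernoulli variable
$\beta$ of mean $e^{-t}$ are independent. Since $\delta_1\succeq f_*$, the law of the square
bracket is $\succeq f_*$. With two independent copies of these variables we obtain
\[
L_{Q\hat f_t}\ge L_{g_*}+L_{R_t},\qquad R_t=p\beta_1(X_1^0-1)+q\beta_2(X_2^0-1).
\]
The variable $R_t$ is centered, and $\E R_t^2=\Phi(2)e^{-t}\Var X^0$. Let $\hat\sigma_t$ be the
sum of $\sigma_*$ and the quantile function of $R_t$. It is nondecreasing, has zero integral,
depends continuously on $t$ in $L^2$, and satisfies
\be\label{hat}
\|\hat\sigma_t\|\le\|\sigma_*\|+Ce^{-t/2},\qquad
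L_{Q\hat f_t}+V_{\hat\sigma_t}\ge L_{f_*}.
\ee

Let $P$ be the projection of $L^2(0,1)$ onto the cone of nondecreasing functions. It is
nonexpansive, and the primitive of $Px$ is the greatest convex minorant of the primitive of $x$
\cite[Theorem 3.1]{NS}. For $f$ on $\R_+$ with unit mean and finite variance, let $\Gamma_tf$ be
the law with quantile function $P(x_{Qf}-\hat\sigma_t)$. Its Lorenz curve is the greatest convex
minorant of $L_{Qf}+V_{\hat\sigma_t}\ge0$. So $\Gamma_tf$ lives on $\R_+$ and has unit mean.
Moreover
\[
W_2(\Gamma_tf,Qf)\le\|\hat\sigma_t\|,\qquad W_2(\Gamma_tf,\Gamma_tf')\le C\,W_2(f,f').
\]
Since $W_2^2$ is jointly convex under mixtures, Picard iteration started from $g_t\equiv\delta_1$
solves \eqref{duh} with $g_t=\Gamma_tf_t$. If $g_s\succeq f_*$ for all $s$, then
$f_t\succeq\hat f_t$, and \eqref{hat} gives $\Gamma_tf_t\succeq f_*$. The iteration thus preserves
this property, and the solution satisfies $f_t\succeq\hat f_t$. Consequently
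$I(f_t)\le\cI(\hat f_t)\le\cI(f_*)+Ce^{-t}$. The monotone coupling of $Qf_t$ and $g_t$ has
$\E u_t^2\le\|\sigma_*\|^2+Ce^{-t/2}$. Integration in time gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}(c)]
By \eqref{duh} and convexity under mixtures,
\be\label{mix}
L_{f_t}\le e^{-t}+\int_0^te^{s-t}L_{g_s}\,ds,\qquad L_{g_s}=L_{Qf_s}+V_{\sigma_s}\ge0 .
\ee
We average over $[0,T]$ and use \eqref{avg}. This gives
$L_{\bar f}\le L_{Q\bar f}+V_{\bar\sigma}+1/T$, and the cost of $(\bar f,\bar\sigma)$ is at most
$C_T/T$. Lemma~\ref{comp} yields $\liminf C_T/T\ge J_*$.

Suppose that $C_T/T\to J_*$. By uniqueness, $\bar\sigma\to\sigma_*$ weakly,
$\overline{L_{f_t}}\to L_{f_*}$ on $[0,1)$, and $\liminf\overline{I(f_t)}\ge\cI(f_*)$. Hence
$\limsup\overline{\|\sigma_t\|^2}\le\|\sigma_*\|^2$. Expanding the square shows that
$\overline{\|\sigma_t-\sigma_*\|^2}\to0$.

Now let $f_t'$ have Lorenz curve $\max(L_{f_t},L_{f_*})$. Both $L_{g_s}$ and $L_{f_*}$ are bounded
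by $H_s=L_{Qf'_s}+V_{\sigma_*}+\|\sigma_s-\sigma_*\|$. Therefore
$L_{f'_t}\le e^{-t}+\int_0^te^{s-t}H_s\,ds$. Averaging again, $(\overline{f'},\sigma_*)$ is
feasible up to $o(1)$. Its cost is at most $J_*$, because $\overline{f'}\succeq f_*$. By
Lemma~\ref{comp} and uniqueness, $\overline{L_{f'_t}}\to L_{f_*}$ on $[0,1)$. Since
$|L_{f_t}-L_{f_*}|=2L_{f'_t}-L_{f_t}-L_{f_*}$, we obtain \eqref{turn}.
\end{proof}

\section{Optimal taxation and Pareto tails}

\subsection{The top tax rate}

Define
\be\label{kappa}
\kappa_*=\begin{cases}
1, & 1\le m<\min(r,2),\\[2pt]
1/\Phi(2), & r\le m<2,\\[2pt]
\text{the root in $(0,1)$ of }\ \nu(1-\kappa)\bigl(1-\Phi(2)\kappa\bigr)=2\kappa, & m=2,\\[2pt]
0, & m>2.
\end{cases}
\ee

\begin{theorem}\label{th2}
Let $m\ge1$ and $\nu>0$. If $m<2$, assume in {\rm(a)} and {\rm(b)} that $\Sigma$ is unbounded.

{\rm(a)} If $\Sigma$ is unbounded, then $\tau(y)/y\to1-\kappa_*$ as $y\to\infty$ in $\Sigma$. For
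$m=2$ one always has $\tau(y)=(1-\kappa_*)(y-1)$.

{\rm(b)} The Pareto index of $f_*$ is $r(\kappa_*)$. In particular, it equals $r$ if
$m<\min(r,2)$, it is the unique root $s\in(2,\infty)$ of
\be\label{mirror}
\Phi(s)=\Phi(2)^s
\ee
if $r\le m<2$, and it is infinite if $m>2$.

{\rm(c)} If $p+q$ is unbounded, so is $\Sigma$. If $p+q$ is bounded and $m<2$, there is a finite
$\nu_0$ such that $\Sigma$ is unbounded for all $\nu>\nu_0$.
\end{theorem}

\begin{remark}
The condition on $\Sigma$ cannot be dropped, since very cheap control can remove all inequality.
Let $m=1$, let $p+q$ be bounded, and put $\sigma_0=x_{Q\delta_1}-1$. For $f\in\cA$ and
$\sigma=x_{Qf}-x_f$ we have $\|\sigma-\sigma_0\|_{L^1}\le2\int|v-1|\,df\le2\cI(f)$. Hence
$\|\sigma\|^2\ge\|\sigma_0\|^2-4\|\sigma_0\|_\infty\cI(f)$, and $f_*=\delta_1$ as soon as
$4\nu\|\sigma_0\|_\infty\le1$.
\end{remark}

The rest of this section proves Theorem~\ref{th2}. From now on $Y\sim g_*$ and $X=\rho(Y)$. Note
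that $\tau$ and $\rho$ are $1$-Lipschitz, that $\tau$ is bounded below, and that $\tau(y)\le y$.

\subsection{The optimality condition}

Define the law of a pair $(A,B)$ by $\E F(A,B)=\E[pF(p,q)+qF(q,p)]$, so that
$\E A^{s-1}=\Phi(s)$. By \eqref{H}, $A$ is not constant. Since $\E A=\Phi(2)$,
\be\label{big}
\PP\bigl(\max(p,q)>\Phi(2)\bigr)>0 .
\ee
With $W\sim f_*$ independent of $(A,B)$, put
\[
K\chi(y)=\E\,\chi\bigl(A\rho(y)+BW\bigr),\qquad y\in\Sigma .
\]
This is a Markov operator on $\Sigma$. Let $(Y_1,\xi_1)$ and $(Y_2,\xi_2)$ be independent and
identically distributed, independent of $(p,q)$, with $Y_i\sim g_*$. We may take
$Y=p\rho(Y_1)+q\rho(Y_2)$, and the definition of $K$ gives
\be\label{dual}
\E\bigl[(p\xi_1+q\xi_2)\chi(Y)\bigr]=\E\bigl[\xi_1\,K\chi(Y_1)\bigr].
\ee

\begin{lemma}\label{EL}
Let $h=\tau-K\tau$. If $m=1$, then $\osc_\Sigma h\le2/\nu$. If $m>1$, then on $\Sigma$
\be\label{el}
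h=\frac m\nu\,\iota+\mathrm{const},\qquad
\iota(y)=\E\bigl[|\rho(y)-W|^{m-1}\sgn(\rho(y)-W)\bigr].
\ee
\end{lemma}

\begin{proof}
Let $\zeta$ be bounded, and let $f_\ve$ be the law of $X+\ve\zeta(Y)$. The variable
$Y+\ve(p\zeta(Y_1)+q\zeta(Y_2))$ has law $Qf_\ve$. This coupling and \eqref{dual} give
\be\label{var}
W_2^2(f_\ve,Qf_\ve)\le\E\tau(Y)^2-2\ve\,\E[\zeta(Y)h(Y)]+O(\ve^2).
\ee
If $\E\zeta(Y)=0$, then \eqref{debt} applies for both signs of $\ve$. For $m>1$ the derivative of
$I(f_\ve)$ at zero is $2m\,\E[\iota(Y)\zeta(Y)]$, which gives \eqref{el} almost everywhere. For
$m=1$ we have $I(f_\ve)\le I(f_*)+2|\ve|\,\E|\zeta(Y)|$, so
$\nu|\E[\zeta(Y)h(Y)]|\le\E|\zeta(Y)|$. We take for $\zeta$ a difference of two normalized
indicator functions. Both conclusions extend to $\Sigma$ by continuity.
\end{proof}

In particular $h$ is bounded below. We now draw the direct consequences of $\tau=K\tau+h$.

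\paragraph{The case $m>2$.} Since $K\tau$ is bounded below,
$y\ge\tau(y)\ge c\rho(y)^{m-1}-C$ with $c>0$. Thus $\rho(y)/y\to0$ if $\Sigma$ is unbounded.

\paragraph{The case $m=2$.} Let $\underline a$ and $\overline a$ be the infimum and the supremum
of the difference quotients of $\tau$ on $\Sigma$. For increments between two points of $\Sigma$,
\eqref{el} gives
\[
\bigl(2/\nu+\Phi(2)\underline a\bigr)\Delta\rho\le\Delta\tau\le
\bigl(2/\nu+\Phi(2)\overline a\bigr)\Delta\rho,\qquad \Delta\rho=\Delta y-\Delta\tau .
\]
So $\overline a\le G(\overline a)$ and $\underline a\ge G(\underline a)$, where
$G(a)=1-(1+2/\nu+\Phi(2)a)^{-1}$. The function $G$ is concave, with $G(0)>0$ and $G(1)<1$. Its
only fixed point in $[0,1]$ is $1-\kappa_*$, and $\overline a\le1-\kappa_*\le\underline a$.
Together with $\E\tau(Y)=0$ this proves that $\tau(y)=(1-\kappa_*)(y-1)$.

\paragraph{The case $m<2$.} Let $\Sigma$ be unbounded. Then $\rho(y)\to\infty$, for otherwise
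$K\tau$, $h$ and hence $y=\rho+K\tau+h$ would be bounded. In particular $f_*$ has unbounded
support, and $h=o(\rho)$. Let now $\underline a$ and $\overline a$ be the lower and upper limits of
$\tau(y)/y$ at infinity. We insert the bounds
$(\underline a-\ve)y-C_\ve\le\tau(y)\le(\overline a+\ve)y+C_\ve$ in $K\tau$ and divide by
$\rho(y)$. The result is
\[
\frac{\overline a}{1-\overline a}\le\Phi(2)\overline a,\qquad
\frac{\underline a}{1-\underline a}\ge\Phi(2)\underline a .
\]
Therefore
\be\label{alt}
\overline a\le\bigl(1-1/\Phi(2)\bigr)_+,\qquad\text{and}\qquad
\underline a=0\ \text{ or }\ \underline a\ge1-1/\Phi(2).
\ee
If $r\ge2$, then $\Phi(2)\le1$ and $\tau(y)/y\to0$. If $r<2$, both $0$ and $1-1/\Phi(2)$ are
compatible with the optimality condition at leading order. The next two subsections decide
between them.

\subsection{The case $m<r<2$}

We vary the tax, and let the variation propagate through all later trades.

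\begin{lemma}\label{sub}
If $m<r<2$ and $\Sigma$ is unbounded, then $\tau(y)/y\to0$.
\end{lemma}

\begin{proof}
Attach independent copies $(p_v,q_v)$ of $(p,q)$ to the nodes of the infinite binary tree. By
Kolmogorov's extension theorem (see \cite[Lemma 6]{AB}) there are variables
$Y_v=p_v\rho(Y_{v1})+q_v\rho(Y_{v2})$ such that those of generation $n$ are independent, have law
$g_*$, and are independent of the $(p_v,q_v)$ with $|v|<n$. Let $Y$ be the variable at the root,
and let $\Pi_v$ be the product of the coefficients along the path to $v$. For a bounded $\zeta$
with $\E\zeta(Y)=0$, put
\[
\xi^{(n)}=\sum_{|v|=n}\Pi_v\,\zeta(Y_v),\qquad \xi=\sum_{n\ge0}\xi^{(n)} .
\]
Independent centered variables satisfy $\E|\sum_iZ_i|^s\le2\sum_i\E|Z_i|^s$ for $1\le s\le2$
\cite{vBE}. Conditioning on the $\Pi_v$ gives $\E|\xi^{(n)}|^s\le2\Phi(s)^n\E|\zeta(Y)|^s$. So the
series converges in $L^s$ for $1<s<r$, and $\|\xi\|_{L^s}\le C_s\|\zeta(Y)\|_{L^s}$.

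We have $\xi=p\xi_1+q\xi_2+\zeta(Y)$, where $\xi_1,\xi_2$ are the copies of $\xi$ built on the two
subtrees of the root. The law $f_\ve$ of $X+\ve\xi$ therefore belongs to $\cA'$ and satisfies
\be\label{tree}
W_2^2(f_\ve,Qf_\ve)\le\E\bigl(\tau(Y)-\ve\zeta(Y)\bigr)^2 .
\ee

Let $m>1$. Since $\xi\in L^m$, we can differentiate $I(f_\ve)$. From \eqref{debt}, \eqref{tree}
and repeated use of \eqref{dual},
\[
\nu\,\E[\tau(Y)\zeta(Y)]=m\,\E[\iota(Y)\xi]=m\sum_{n\ge0}\E[\zeta(Y)K^n\iota(Y)].
\]
The function $\iota$ is H\"older continuous on $\Sigma$ with exponent $m-1$. The operator $K$
multiplies the corresponding seminorm by at most $\E A^{m-1}=\Phi(m)<1$. Hence
$\nu\tau=m\sum_n\bigl(K^n\iota-\E K^n\iota(Y)\bigr)$ has a finite seminorm, and
$\tau(y)=O(y^{m-1})$.

Let $m=1$. Now \eqref{debt} and \eqref{tree} give
$\nu|\E[\tau(Y)\zeta(Y)]|\le\E|\xi|\le C_s\|\zeta(Y)\|_{L^s}$ for every $s\in(1,r)$. By duality,
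$\tau(Y)$ has moments of all orders. By \eqref{big} we can choose $\kappa<1/\Phi(2)$ and $b>1$
with $\delta=\PP(\kappa\max(p,q)\ge b)>0$. By \eqref{alt}, $\rho(y)\ge\kappa y$ for large $y$. So
$\PP(Y\ge by)\ge\delta\,\PP(Y\ge y)$ for large $y$. As $\Sigma$ is unbounded, there is $N$ such
that $\PP(Y\ge y)\ge y^{-N}$ for large $y$. For such $y$ and every $k\ge1$,
$\tau_+(y)^ky^{-N}\le\E|\tau(Y)|^k$. It suffices to take $k>N$.
\end{proof}

\subsection{The case $r\le m<2$}

We show that a low tax rate at a single large level of wealth would create more large fortunes
than a finite cost allows. For $m=1$ this requires some integrability beyond the mean.

\begin{lemma}\label{int}
If $r=1$, then $\E X^s<\infty$ for $1<s<3/2$.
\end{lemma}

\begin{proof}
Put $S=\log A$ and $c(z)=\E(X-e^z)_+$. The variable $S$ is square integrable and not constant, and
$\E S=\Phi'(1)\ge0$. The function $c$ is bounded, Lipschitz and nonincreasing, and it vanishes at
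$+\infty$. Since $v\mapsto(v-e^z)_+$ is superadditive on $\R_+$,
\[
\E\,c(z-S)\le\E(Y-e^z)_+\le c(z)+\E[\tau_+(Y);\,Y>e^z]\le c(z)+Ce^{-z/2}.
\]
The last step uses $\tau(Y)\in L^2$ and Markov's inequality. Let $k(t)=\E(S-t)_+$ for $t>0$, and
$k(t)=\E(t-S)_+$ for $t<0$. This kernel is integrable, and Taylor's formula gives, in the sense of
distributions,
\[
\E\,c(\cdot-S)-c=-(\E S)\,c'+(k*c)''\ge(k*c)'' .
\]
So $k*c-4Ce^{-z/2}$ is concave. It tends to zero at $+\infty$, and is therefore nonpositive.
Finally $(k*c)(z)\ge c(z)\int_0^\infty k$, and this integral is positive. We conclude that
$\E(X-v)_+\le Cv^{-1/2}$ for $v>0$, which implies the claim.
\end{proof}

\begin{lemma}\label{lin}
If $r\le m<2$, there are constants $c>0$ and $C$ such that $\tau_+(y)\ge cy-C$ on $\Sigma$.
\end{lemma}

\begin{proof}
Take $s=m$ if $m>1$, and $s=5/4$ if $m=1$. Then $1<s<2$, $\Phi(s)\ge1$ and $\Phi'(s)>0$. Moreover
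$\E Y^s<\infty$, because $I(f_*)<\infty$ or by Lemma~\ref{int}.

Consider the Markov chain with kernel $K$,
\[
Z_0=y,\qquad Z_{n+1}=A_{n+1}\rho(Z_n)+B_{n+1}W_{n+1},
\]
driven by independent copies of $(A,B,W)$. Put $\Pi_n=A_1\cdots A_n$ and $\Pi_0=1$. Since $h$ and
$\tau$ are bounded below, there is $C_0>0$ such that
\be\label{super}
\E_y\tau_+(Z_n)\le\tau(y)+C_0(n+1)\le(n+1)\bigl(\tau_+(y)+C_0\bigr).
\ee
Let $\tilde\PP_y$ be the measure under which the driving triples are still independent, but have
their law weighted by $A^{s-1}/\Phi(s)$. For a function $F\ge0$ of the first $n$ steps,
\be\label{tilt}
\E_yF=\Phi(s)^n\,\tilde\E_y\bigl[F\,\Pi_n^{1-s}\bigr]\ge\tilde\E_y\bigl[F\,\Pi_n^{1-s}\bigr].
\ee
Under $\tilde\PP_y$ we have $n^{-1}\log\Pi_n\to\Phi'(s)/\Phi(s)>0$ almost surely. We estimate
\[
\sum_{n\ge0}\frac{\tau_+(Z_n)}{\Pi_n}\le
\Bigl(\sum_{n\ge0}\frac{\tau_+(Z_n)\Pi_n^{1-s}}{(n+1)^3}\Bigr)\,
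\sup_{n\ge0}\,(n+1)^3\Pi_n^{s-2}.
\]
By \eqref{super} and \eqref{tilt}, the first factor has $\tilde\PP_y$-mean at most
$2(\tau_+(y)+C_0)$. The second is almost surely finite, since $s<2$, and its law does not depend
on $y$. Hence there is $C_1$, independent of $y$, such that the event
\[
\Omega_y=\Bigl\{\sum_{n\ge0}\tau_+(Z_n)/\Pi_n\le C_1\bigl(\tau_+(y)+C_0\bigr)\Bigr\}
\]
has $\tilde\PP_y$-probability at least $1/2$.

It remains to show that the set $D=\{y\in\Sigma:\ C_1(\tau_+(y)+C_0)<y/4\}$ is empty. Suppose it
is not. It is open in $\Sigma$, so $g_*(D)>0$. Put $\omega(y)=1-\tau_+(y)/y\in[0,1]$, with
$\omega(0)=1$. We have $Z_{n+1}/\Pi_{n+1}\ge(Z_n-\tau_+(Z_n))/\Pi_n$. So for $y\in D$, on
$\Omega_y$ and for all $n$,
\be\label{escape}
Z_n\ge\tfrac34\,y\,\Pi_n,\qquad
\prod_{k<n}\omega(Z_k)\ge1-\sum_{k\ge0}\frac{\tau_+(Z_k)}{Z_k}\ge\frac23 .
\ee
For $\chi\ge0$, identity \eqref{dual} with $\xi_i=\rho(Y_i)$ gives
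\[
\E[Y\chi(Y)]=\E[\rho(Y)K\chi(Y)]\ge\E[Y\omega(Y)K\chi(Y)].
\]
We iterate this $n$ times, starting from $\chi(y)=y^{s-1}1_{\{y>R\}}$, and then use \eqref{tilt}
and \eqref{escape}:
\begin{align*}
\E[Y^s;\,Y>R]&\ge\int_Dy\;\E_y\Bigl[Z_n^{s-1}1_{\{Z_n>R\}}\prod_{k<n}\omega(Z_k)\Bigr]\,g_*(dy)\\
&\ge\frac23\Bigl(\frac34\Bigr)^{s-1}\int_Dy^s\;
\tilde\PP_y\bigl(\Omega_y\cap\{\tfrac34y\Pi_n>R\}\bigr)\,g_*(dy).
\end{align*}
Letting $n\to\infty$, we find $\E[Y^s;\,Y>R]\ge\frac14\int_Dy^s\,dg_*>0$ for every $R$. This
contradicts $\E Y^s<\infty$.
\end{proof}

Lemma~\ref{lin} gives $\underline a>0$, and \eqref{alt} then forces
$\underline a=\overline a=1-1/\Phi(2)$. This completes the proof of Theorem~\ref{th2}(a).

\subsection{From tax rates to Pareto indices}

Moment criteria of the following kind are familiar for the smoothing transform \cite{DL,MT}. We
need a version for inequalities.

\begin{lemma}\label{mom}
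Let $f$ be any law on $\R_+$ with finite mean, and let $X\sim f$ and $Y\sim Qf$ be defined on one
probability space. Let $0<\kappa\le1$, $s>1$ and $\gamma=\kappa^s\Phi(s)$.

{\rm(i)} If $X\le\kappa Y+C$ and $\gamma<1$, then $\E X^s<\infty$.

{\rm(ii)} If $X\ge\kappa Y-C$, $\gamma>1$ and $X$ is unbounded, then $\E X^s=\infty$.
\end{lemma}

\begin{proof}
(i) Let $\psi(x)=\int_0^x\min(v,R)^{s-1}dv$. The derivative in $x$ of
$\E[\psi(\kappa px)+\psi(\kappa qx)]$ is at most $\min(\gamma x^{s-1},R^{s-1})$. Hence
\[
\E[\psi(\kappa px)+\psi(\kappa qx)]\le\psi(x)-\frac{1-\gamma}{s}\min(x,R)^s .
\]
For $a,b\ge0$ we also have $\psi'(ab)\le(1+a)^{s-1}\psi'(b)$ and
\[
\psi(a+b)\le\psi(a)+\psi(b)+2^{s-1}\bigl(a\psi'(b)+b\psi'(a)\bigr).
\]
We apply these bounds to $\psi(\kappa pX_1+\kappa qX_2+C)$ and use independence. With $C'$
independent of $R$,
\[
\E\psi(X)\le\E\psi(X)-\frac{1-\gamma}{s}\,\E\min(X,R)^s+C'\bigl(1+\E\min(X,R)^{s-1}\bigr).
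\]
Since $\E\psi(X)$ is finite, $\E\min(X,R)^s$ is bounded uniformly in $R$.

(ii) After a slight decrease of $\kappa$ we may assume that $X\ge\kappa Y$ whenever
$\kappa Y\ge R$, for some large $R$. The function $\psi(x)=(x^s-R^{s-1}x)_+$ is nondecreasing and
superadditive on $\R_+$, and $\psi(X)\ge\psi(\kappa Y)$. Moreover
\[
\E[\psi(\kappa px)+\psi(\kappa qx)]\ge(\gamma x^s-R^{s-1}x)_+
\ge\psi(x)+(\gamma-1)x^s1_{\{x\ge R\}} .
\]
Thus $\E\psi(X)\ge\E\psi(X)+(\gamma-1)\E[X^s;X\ge R]$. As $X$ is unbounded, $\E\psi(X)=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}(b)]
Let $\Sigma$ be unbounded, so that $\rho(y)/y\to\kappa_*$. We apply Lemma~\ref{mom}(i) with
$\kappa$ slightly above $\kappa_*$. If $\kappa_*=1$ we take $\kappa=1$, which is allowed because
$\tau$ is bounded below. If $\kappa_*>0$, we apply (ii) with $\kappa$ slightly below $\kappa_*$. It
follows that the index is $r(\kappa_*)$.

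Let $\Sigma$ be bounded and $m\ge2$. Then the index is infinite. For $m>2$ this is $r(0)$. For
$m=2$, let $\bar x$ and $M$ be the essential suprema of $X$ and $p+q$. From
$\bar x=\kappa_*M\bar x+1-\kappa_*$ we get $\kappa_*M<1$, and so $r(\kappa_*)=\infty$.

Finally, let $r\le m<2$. The function $\kappa_*^s\Phi(s)$ equals $1/\Phi(2)<1$ at $s=2$, and by
\eqref{big} it tends to infinity. Hence $r(\kappa_*)$ is the root of \eqref{mirror} in
$(2,\infty)$.
\end{proof}

\subsection{The support of the optimal state}

\begin{proof}[Proof of Theorem~\ref{th2}(c)]
The first statement follows from $\theta_*>0$. For the second, let $m<2$ and suppose that $\Sigma$
is bounded. With $\bar x$ and $M$ as above, the maximum of $\Sigma$ is $\bar y=M\bar x$, and
$\tau(\bar y)=(1-1/M)\bar y$.

We first show that $\theta_*=1$. Otherwise $m=1$, and in \eqref{var} we may take $\zeta=1_S$, for
any Borel set $S$, and small $\ve>0$. By \eqref{gini}, $\cI$ decreases by at least
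$2\ve g_*(S)^2$. Hence $\nu\int_Sh\,dg_*\le-g_*(S)^2$, and in particular $h\le0$ on $\Sigma$. Let
$S$ be the set where $\tau$ is maximal. There $h\ge0$, so $g_*(S)=0$. Since $\tau$ is
nondecreasing, $S=\{\bar y\}$. But then $h(\bar y)\le0$ forces $A\bar x+BW=M\bar x$ almost surely.
This gives $p+q=M$, against \eqref{H}.

By \eqref{H} and \eqref{big}, $M>\max(1,\Phi(2))$. Fix $a$ with $(1-1/\Phi(2))_+<a<1-1/M$, and let
\[
b=\max\{\tau(y)-\tau(y')-a(y-y'):\ y,y'\in\Sigma,\ y\ge y'\}.
\]
Lemma~\ref{EL} gives $\osc h\le d$, where $d=2m\bar x^{m-1}/\nu$. So the increments satisfy
$\Delta\tau\le d+b+a\Phi(2)(\Delta y-\Delta\tau)$. Since $\Phi(2)\le1+a\Phi(2)$, this implies
$b\le(d+b)/(1+a\Phi(2))$, that is $b\le d/(a\Phi(2))$. On the other hand, $\tau\le0$ at the
minimum of $\Sigma$, so $b\ge(M-1-aM)\bar x$. As $\bar x\ge\theta_*=1$,
\[
\nu\le\nu\,\bar x^{2-m}\le\nu_0:=\frac{2m}{a\,\Phi(2)\,(M-1-aM)} .\qedhere
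\]
\end{proof}

\section{Control of wealth condensation}

The Gini coefficient is bounded, so for $m=1$ condensation has a finite cost. The policy maker may
then prefer to prevent it only in part.

\begin{theorem}\label{th3}
Let $m=1$. If $r>1$, then $\theta_*=1$ for every $\nu$. If $r=1$, there is $\nu_c\in(0,\infty)$
such that
\[
\theta_*=\min(1,\nu_c/\nu).
\]
In this case, for $\nu\ge\nu_c$, the law $f_*$ is the optimal state at $\nu_c$ with all wealths
multiplied by $\nu_c/\nu$.
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the set of pairs defined like the feasible ones, but with any finite mean. By
\eqref{avg} it is a convex cone in the variables $(x_f,\sigma)$, and the cost
$2-4\int L_f+\nu\|\sigma\|^2$ is convex on it. If $\theta_*<1$, the constraint on the mean is not
active, so $(f_*,\sigma_*)$ minimizes the cost on all of $\mathcal C$. If $r>1$, the dilations of
$(f_\infty,0)$ make the cost unbounded below on $\mathcal C$. Hence $\theta_*=1$ in that case.

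Let $r=1$, so that $\Phi(2)>1$. By Theorem~\ref{th2}, $f_*$ has bounded support or an index larger
than two. So $\E X^2<\infty$, and $\E Y^2\ge\Phi(2)\E X^2$. Since $J_*\le2$,
\[
\sqrt{2/\nu}\ge\|Y-X\|_{L^2}\ge\bigl(\sqrt{\Phi(2)}-1\bigr)\|X\|_{L^2}
\ge\bigl(\sqrt{\Phi(2)}-1\bigr)\theta_* .
\]
Thus $\theta_*(\nu_1)<1$ for some $\nu_1$. Put $\nu_c=\nu_1\theta_*(\nu_1)>0$. Dilation by
$\nu_1/\nu$ maps a minimizer on $\mathcal C$ for the parameter $\nu_1$ to one for the parameter
$\nu$. For $\nu\ge\nu_c$ the dilated law has mean $\nu_c/\nu\le1$, so it is $f_*$. If
$\theta_*(\nu)<1$ for some $\nu<\nu_c$, the same argument started from $\nu$ would give
$\nu_c=\nu\theta_*(\nu)<\nu$, which is absurd.
\end{proof}

By \eqref{turn}, for $r=1$ and $\nu>\nu_c$ every asymptotically optimal policy leaves, in time
average, the share $1-\nu_c/\nu$ to a vanishing fraction of the agents. The rest of the population
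has the Pareto index given by \eqref{mirror}, since the proof of Theorem~\ref{th2}(c) shows that
$\Sigma$ is unbounded when $\theta_*<1$. A share of the same form was found in \cite{Bog} for the
yard-sale model with a prescribed tax and a bias in favour of the rich. Here the trades have no
such bias, and the transition comes from the optimization.

\section{A comparison with instantaneous control}

We consider the model of \cite{CPT} with $\eta=\pm\mu$, each sign having probability $1/2$. Then
$\Phi(2)=(1+\lambda^2)/2+\mu^2$.

\paragraph{The quadratic feedback.} For $m=2$ the feedback of \cite{DPT} replaces $\lambda$ by
$\lambda(1-\beta)$, where $\beta\to0$ as $\nu\to\infty$. If $r<2$ and $\nu$ is large, the modified
value of $\Phi(2)$ still exceeds one. The variance then grows exponentially, and
$C_T/T\to\infty$. The optimal average cost is finite for every $\nu$, and the optimal index is
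always larger than two.

\paragraph{The Gini feedback.} For $m=1$ the feedback of \cite{DPT} is bounded, and it vanishes
between agents of similar wealth. A steady state with unit mean is then unbounded, because a trade
between two agents near the maximum could exceed it. If $r>1$, Lemma~\ref{mom} with $\kappa=1$
shows that the index of such a state is exactly $r$. The change of slope observed for this
feedback in Test~1 of \cite{DPT} therefore does not reflect a change of the Pareto index.

\paragraph{An example.} The simulations in \cite{DPT} use $\lambda=0.95$ and $\mu=0.25$. Here
$\Phi(2)=1.01375$ and $r\approx1.76$. Let $\nu>\nu_0$. For $m<r$ the optimal top rate is zero and
the index remains $1.76$. For $r\le m<2$ the optimal top rate is about $1.36\%$ of wealth per
trade and the index is about $2.24$, however large $\nu$ is.

\paragraph{The quasi-invariant scaling.} Let $q=\ve\lambda_0$ and
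$p=1-\ve\lambda_0\pm\sqrt\ve\,\mu_0$. For fixed $s>1$,
\[
\Phi(s)=1+\tfrac12\ve\mu_0^2\,s(s-r_0)+o(\ve),\qquad r_0=1+2\lambda_0/\mu_0^2,
\]
where $r_0$ is the index of the Fokker--Planck model of \cite{CPT}. Hence
$\Phi(s)-\Phi(2)^s=\frac12\ve\mu_0^2\,s(s-4+r_0)+o(\ve)$. If $r_0<2$, the root of \eqref{mirror}
tends to $4-r_0$ as $\ve\to0$. In this limit the jump of the Pareto index is a reflection about
the value two.

\section{Conclusions}

For the cost proposed in \cite{DPT}, with transfers that may depend on the outcome of a trade and
are balanced over the population, the controlled Boltzmann equation has a unique optimal steady
state, which governs all long time horizons. For $m<2$ and unbounded support, the top tax rate is
zero if $m<r$ and equals $1-1/\Phi(2)$ otherwise. In a market that does not condense, a policy
maker who minimizes the Gini coefficient thus either bounds all fortunes or leaves the Pareto index
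unchanged. In a condensing market, the same policy maker tolerates an oligarchy once control is
sufficiently expensive.

We have worked at the mean-field level, and with the Pareto index defined through moments. We have
not determined the optimum when transfers must be balanced within each trading pair and chosen
before the risk is realized. For that smaller class of controls, $J_*$ is a lower bound on the
long-time average cost.

\end{document}
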